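# Vacuum and free boundaries in a reaction-diffusion epidemic model with distinct density-dependent diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SEIRS system in which the flux of the compartment $y_j$ is $-\kappa_j n\nabla y_j$, where $n$ is the total population. The mobilities $\kappa_j$ differ from one another and lie between positive constants, while $n$ may vanish. For measurable mobilities and bounded nonnegative data, in any dimension, we prove that bounded weak solutions exist, that all of them are Hölder continuous for positive times, and that a point populated at a positive time never becomes empty. For Lipschitz mobilities we prove uniqueness and continuous dependence in the presence of vacuum, under one restriction: the ratios of the mobilities must be close to one outside a region where the initial state is Hölder continuous with positive total density. Inside that region they are arbitrary. For continuous mobilities with arbitrary ratios, we determine up to constant factors the time at which the population reaches a given point, and we show that this time is locally Hölder continuous outside the initial support.

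## 1 Introduction

Diffusion has long been added to compartmental models in order to describe the geographic spread of an infection (see, e.g., [22]). In the model of Viguerie et al. [20, 21], designed for the COVID-19 outbreak in Lombardy, each compartment diffuses at its own rate, and every rate is proportional to the local population. With the reaction terms adopted by Colli, Gilardi, Marinoschi and Rocca [8], the system reads

$$
\begin{aligned}
&\partial_t s+u_i\,si+u_e\,se-\operatorname{div}(\kappa_s n\nabla s)=\gamma r,\\
&\partial_t e-u_i\,si-u_e\,se+(\sigma+\phi_e)e-\operatorname{div}(\kappa_e n\nabla e)=0,\\
&\partial_t i+\phi_r i-\operatorname{div}(\kappa_i n\nabla i)=\sigma e,\\
&\partial_t r-\phi_r i-\phi_e e-\operatorname{div}(\kappa_r n\nabla r)=-\gamma r
\end{aligned}\tag{1.1}
$$

in $Q:=\Omega\times(0,T)$, with no-flux and initial conditions. Here $s,e,i,r$ are the densities of susceptible, exposed, infected and recovered individuals, and $n:=s+e+i+r$. The functions $u_i,u_e$ are the transmission rates, and $\sigma,\phi_e,\phi_r,\gamma$ govern incubation, recovery and loss of immunity. We call $\kappa_s,\kappa_e,\kappa_i,\kappa_r$ the *mobilities* and $\{n=0\}$ the *vacuum*.

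The existing theory modifies the diffusion terms.

- In [2] the four coefficients coincide and the initial population is bounded away from zero.
- In [8] they differ but do not depend on $n$. The case of distinct coefficients depending on $n$ is posed there as an open problem.
- In [7] existence is proved for distinct $n$-dependent coefficients that are bounded away from zero, which excludes (1.1). Uniqueness is obtained only if they coincide or do not depend on $n$.

Degenerate systems with a common diffusion law are studied in [12, 13]. There the sum of the components solves a scalar porous medium equation, and a closed scalar equation also underlies the uniqueness theorem of [6]. Other related results are the uniqueness theorem of [19], for uniformly parabolic cross-diffusion with nearly equal coefficients, and the weak-strong uniqueness of [15].

In the present paper we keep the diffusion terms of (1.1) and allow vacuum. The total population then solves no closed equation, so the comparison principle and the $L^1$ contraction of the scalar theory are unavailable. The intrinsic Harnack inequality of [10] is actually false for $n$ when the mobilities are measurable (Remark 3.5). We obtain three results.

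1. For measurable mobilities, solutions exist, are Hölder continuous for positive times, and never leave a point they have populated at a positive time (Theorem 2.1).
2. For Lipschitz mobilities, the weak solution is unique and depends continuously on the data (Theorem 2.2). The mobilities are unrestricted where the initial state is Hölder continuous and populated. Elsewhere their ratios must be close to one.
3. For continuous mobilities, the arrival time of the population obeys matching upper and lower bounds, and outside the initial support the free boundary is a locally Hölder graph (Theorem 2.4). For the scalar porous medium equation, these facts go back to [1, 3, 4].

We do not settle uniqueness when the mobilities are far apart on the initially empty region. We also do not know whether the upper bound for the arrival time holds for discontinuous mobilities.

The $L^p$ functional in the existence proof is taken from [11]. The Hölder estimate adapts intrinsic scaling [9]; see [12] for a related continuity theorem. The scalar computation behind Lemma 3.6 belongs to the Eulerian calculus of [18, 5]. The new points are an iteration over the dyadic levels of $n$ that replaces the Harnack inequality, an adjoint estimate that is uniform up to the vacuum, and a proof that fronts advance which uses no comparison principle.

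Section 2 contains the assumptions and the statements. Theorems 2.1 and 2.2 are proved in Section 3, and Section 4 deals with the free boundary.

## 2 Statement of the problem and results

The set $\Omega\subset\mathbb R^d$, $d\ge1$, is a smooth bounded domain with boundary $\Gamma$ and normal derivative $\partial_{\boldsymbol n}$. We put $H:=L^2(\Omega)$ and $V:=H^1(\Omega)$, write $\|\cdot\|$ for the norm of $H$ and of its powers, and identify $H$ with a subspace of $V^*$.

We set $y=(y_1,\dots,y_4):=(s,e,i,r)$ and number the mobilities accordingly. We allow the reaction term

$$
f(y):=\mathcal B(t)\,y+I(y)\,(-1,1,0,0),\qquad I(y):=\lambda(n)\,s\,(u_i\,i+u_e\,e),
$$

and we assume that

$$\kappa_j\in L^\infty(Q)\quad\text{and}\quad 0<\kappa_*\le\kappa_j\le\kappa^*,\tag{2.1}$$

$$\mathcal B\in L^\infty(0,T)^{4\times4},\quad \mathcal B_{jk}\ge0\ \text{ for } j\ne k,\quad \lambda:[0,\infty)\to[0,1]\ \text{is Lipschitz},\tag{2.2}$$

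$$y_{0,j}\in L^\infty(\Omega),\quad u_i,u_e\in L^\infty(Q),\quad 0\le y_{0,j},\,u_i,\,u_e\le M.\tag{2.3}$$

System (1.1) corresponds to $\lambda=1$. The matrix $\mathcal B$ also accommodates the birth and death terms of [20]. The factor $1-A_0/n$ used there is admitted after taking its positive part.

We write $n_0:=\sum_j y_{0,j}$ and $u:=(u_i,u_e)$. A *solution* is a quadruplet of nonnegative functions

$$y_j\in\mathcal Y:=H^1(0,T;V^*)\cap L^2(0,T;V)\cap L^\infty(Q)$$

such that $y(0)=y_0$ and, a.e. in $(0,T)$,

$$
\langle\partial_t y_j,v\rangle+\int_\Omega\kappa_j n\nabla y_j\cdot\nabla v=\int_\Omega f_j(y)\,v\qquad\text{for every }v\in V.
$$

**Theorem 2.1.** *Assume (2.1)–(2.3). Then a solution exists, and every solution has the following properties.*

*(i) $\|y\|_{\mathcal Y}\le K_1$, where $K_1$ depends only on $\Omega$, $T$, $M$ and the bounds in (2.1)–(2.2).*

*(ii) For every $t_0\in(0,T)$, $y$ is Hölder continuous on $\overline\Omega\times[t_0,T]$, with a bound depending on the same quantities and on $t_0$.*

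*(iii) If $x\in\overline\Omega$, $t_0>0$ and $n(x,t_0)>0$, then $n(x,t)>0$ for every $t\in[t_0,T]$.*

**Theorem 2.2.** *There is a numerical constant $\delta_0>0$ with the following property. Assume (2.1)–(2.2), let the $\kappa_j$ be Lipschitz on $\overline Q$, and let $G\subset\overline\Omega$ be a relatively open, possibly empty, set such that*

$$|\kappa_j/\kappa_1-1|<\delta_0\quad\text{on }(\overline\Omega\setminus G)\times[0,T],\qquad j=2,3,4.\tag{2.4}$$

*If the data satisfy (2.3) and*

$$y_0\text{ is locally Hölder continuous in }G\quad\text{and}\quad n_0>0\text{ in }G,\tag{2.5}$$

*then the solution is unique. Two solutions corresponding to such data satisfy*

$$
\|y^{(1)}-y^{(2)}\|_{C^0([0,T];V^*)}\le K_2\Big(\|y_0^{(1)}-y_0^{(2)}\|+\|u^{(1)}-u^{(2)}\|_{L^1(0,T;H)}\Big),\tag{2.6}
$$

*where $K_2$ depends on the data only through $M$ and the local bounds implicit in (2.5).*

**Remark 2.3.** The choice $G=\overline\Omega$ gives global well-posedness for arbitrary Lipschitz mobilities and Hölder data with $n_0>0$, even if each compartment vanishes somewhere. The choice $G=\emptyset$ covers all bounded data, including discontinuous and compactly supported ones, for close mobilities. The constant $\delta_0$ is independent of $d$, $\Omega$, $T$ and the data, but the value given by our proof is small.

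To describe the free boundary, we define for $x\in\overline\Omega$

$$
\mu(x,t):=\sup_{\rho>0}\rho^{-d-2}\int_{\Omega\cap B_\rho(x)}n(\cdot,t),\qquad
\mathcal T(x):=\sup\{t\in(0,T]:n(x,t)=0\},
$$

with $\sup\emptyset:=0$. By Theorem 2.1, for $t\in(0,T]$ we have $n(x,t)>0$ if and only if $t>\mathcal T(x)$. Thus $\mathcal T$ is the arrival time, truncated at $T$.

**Theorem 2.4.** *Assume (2.1)–(2.3), $n_0\not\equiv0$ and $\kappa_j\in C^0(\overline Q)$. There are positive constants $K_3,K_4$, depending only on the structure of the system, $\Omega$, $T$, $M$ and $\int_\Omega n_0$, such that every solution satisfies*

$$(t-t_0)\,\mu(x,t_0)\le K_3\ \Longrightarrow\ n(x,t)=0,\tag{2.7}$$

$$(t-t_0)\,\mu(x,t_0)\ge K_4\ \Longrightarrow\ n(x,t)>0,\tag{2.8}$$

*for all $x\in\overline\Omega$ and $0\le t_0<t\le T$. In particular, $\mathcal T(x)>0$ if and only if $\mu(x,0)<\infty$. Moreover, $\mathcal T$ is locally Hölder continuous in $\overline\Omega\setminus\operatorname{supp}n_0$. Implication (2.7) also holds for measurable mobilities.*

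We use the following classical facts on uniformly parabolic linear equations in divergence form with measurable coefficients (see [14, Ch. III] and [17, Ch. VI]).

- A nonnegative subsolution is locally bounded by a multiple of its $L^2$ mean.
- The integral of a nonnegative supersolution over an interior cylinder is bounded by a multiple of its infimum over a strictly later one (weak Harnack inequality).
- Bounded solutions with bounded right-hand side satisfy local Hölder estimates. These hold up to the initial time wherever the initial datum is Hölder continuous.

We also use the Schauder estimates for the Neumann problem, in divergence form [16] and in nondivergence form [14, Ch. IV].

The letter $c$ denotes varying constants that depend only on the quantities allowed in the theorem being proved. Unless otherwise stated, $C$ denotes varying constants that depend at most on $d$ and on the ellipticity constant $\Lambda$ introduced below.

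## 3 The state system

We first prove the three parts of Theorem 2.1. All of them enter the uniqueness proof.

### 3.1 Existence

For $\varepsilon\in(0,1)$, put $\hat y_j:=\min\{y_j^+,1/\varepsilon\}$ and $\hat n:=\sum_j\hat y_j$. We consider

$$\partial_t y_j-\operatorname{div}\big(\kappa_j(\hat n+\varepsilon)\nabla y_j\big)=f_j(\hat y)$$

with the same boundary and initial conditions. Freezing $\hat y$ gives linear problems with a uniform bound in $H^1(0,T;V^*)\cap L^2(0,T;V)$. The resulting map of $L^2(Q)^4$ is continuous with relatively compact range, so Schauder's theorem provides a solution. It is nonnegative, since $f_j(\hat y)\ge0$ where $y_j\le0$.

**First a priori estimate.** For an integer $p\ge2$ and $\theta:=\kappa^*/\kappa_*$, let

$$\Phi(s,e):=\sum_{k=0}^p\binom pk\theta^{k^2}s^ke^{p-k}.$$

We test the four equations by $\partial_s\Phi$, $\partial_e\Phi$, $pi^{p-1}$ and $pr^{p-1}$, and add. The first two diffusion terms yield a combination, with nonnegative coefficients, of

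$$
\kappa_1\theta^{(k+2)^2}|\nabla s|^2+(\kappa_1+\kappa_2)\theta^{(k+1)^2}\nabla s\cdot\nabla e+\kappa_2\theta^{k^2}|\nabla e|^2,\qquad 0\le k\le p-2.
$$

These are nonnegative, because $(\kappa_1+\kappa_2)^2\le4\kappa_1\kappa_2\theta^2$. The incidence contributes $(\partial_e\Phi-\partial_s\Phi)I(\hat y)\le0$ to the right-hand side, and the other terms are bounded by $c_pn^p$. The Gronwall lemma bounds $y$ in $L^\infty(0,T;L^p(\Omega))$, independently of $\varepsilon$.

**Second a priori estimate.** Let $k\ge\max\{1,M\}$. Since $\hat n\ge1$ where $y_j>k$, testing by $(y_j-k)^+$ gives

$$
\frac12\|(y_j-k)^+(t)\|^2+\kappa_*\int_0^t\|\nabla(y_j-k)^+\|^2\le c\int_0^t\!\!\int_\Omega(n+n^2)(y_j-k)^+.
$$

The function $n+n^2$ is bounded in every $L^p(Q)$ with $p<\infty$. The usual level set iteration [14, Ch. II, §6] therefore yields $y_j\le c$. In particular, $\hat y=y$ for small $\varepsilon$.

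**Third a priori estimate.** From now on, $L$ is a constant such that

$$-Ly_j\le f_j\le Ln.\tag{3.1}$$

Then $f_j\ln(y_j+\varepsilon)\le c$. Testing by $\ln(y_j+\varepsilon)$ gives

$$\kappa_*\int_Q|\nabla y_j|^2\le\int_Q\kappa_j\frac{n+\varepsilon}{y_j+\varepsilon}|\nabla y_j|^2\le c,$$

and the equations bound $\partial_ty$ in $L^2(0,T;V^*)$.

**Conclusion.** By the Aubin–Lions lemma, a subsequence converges weakly in $H^1(0,T;V^*)\cap L^2(0,T;V)$ and boundedly a.e. in $Q$. Its limit is a solution.

The same test functions are admissible for any solution. In the third estimate one gets $n/(y_j+\varepsilon)$ in place of $(n+\varepsilon)/(y_j+\varepsilon)$, and lets $\varepsilon\searrow0$, using $\nabla y_j=0$ a.e. in $\{y_j=0\}$. This proves (i). From here on the compartments are denoted only by $y_j$.

### 3.2 Hölder continuity

A *local solution* in a cylinder $B\times(t_1,t_2]$ is a quadruplet of bounded nonnegative functions $y_j\in C^0([t_1,t_2];L^2(B))\cap L^2(t_1,t_2;H^1(B))$ that weakly solve

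$$\partial_ty_j-\operatorname{div}(nA_j\nabla y_j)=f_j.$$

Here the $f_j$ satisfy (3.1), and the $A_j(x,t)$ are measurable symmetric matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$. The scaling

$$y\mapsto k^{-1}y(\rho x,\rho^2t/k)\tag{3.2}$$

preserves this class and replaces $L$ by $L\rho^2/k$. We write $\mathcal Q(\rho,k):=B_\rho\times(-\rho^2/k,0]$ and $\mathcal Q_\rho:=\mathcal Q(\rho,1)$.

Boundary points reduce to interior ones. Near a point of $\Gamma$, write $\Gamma$ as a graph over its tangent plane, flatten it by a shear, and reflect $y$ and $\kappa_j$ evenly. The result is a local solution with $A_j=\kappa_j(\mathrm{Id}+O(|x|))$. Its mass in a small ball of radius $\rho$, centered at the image of $x\in\overline\Omega$, lies between the mass of $y$ in $\Omega\cap B_{\rho/2}(x)$ and twice its mass in $\Omega\cap B_{2\rho}(x)$.

**Lemma 3.1.** *(a) There is $\nu=\nu(d,\Lambda)>0$ with the following property. Let $y$ be a local solution in $\mathcal Q_1$ with all components at most $1$ and $L\le1$. If $|\{y_j<1/2\}\cap\mathcal Q_1|\le\nu$, then $y_j\ge1/4$ a.e. in $\mathcal Q_{1/2}$.*

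*(b) Let $y$ be a local solution in $B_{2\rho}\times(0,\tau]$ with $y_j(\cdot,0)\ge k>0$. Then $y_j\ge k/2$ a.e. in $B_\rho\times(0,\min\{\tau,\tau_0\})$, where $\tau_0>0$ depends only on $d,\Lambda,L,\rho,k$ and $\sup n$.*

*Proof.* Put $k_l:=(1+2^{-l})/4$, $\rho_l:=2k_l$ and $m_l:=|\{y_j<k_l\}\cap\mathcal Q_{\rho_l}|$. Let $\zeta$ be a standard cutoff between $\mathcal Q_{\rho_{l+1}}$ and $\mathcal Q_{\rho_l}$. Testing by $-(k_l-y_j)^+\zeta^2$ gives

$$\sup_t\int|(k_l-y_j)^+\zeta|^2+\iint n\,|\nabla(k_l-y_j)^+|^2\zeta^2\le C4^lm_l.$$

The gradient of $v:=(k_l-\max\{y_j,1/4\})^+$ is supported where $n\ge1/4$. Hence the parabolic Sobolev inequality yields $\|v\zeta\|^2_{L^{2+4/d}}\le C4^lm_l$. As $v\ge2^{-l-3}$ where $y_j<k_{l+1}$, we obtain

$$m_{l+1}\le(C16^lm_l)^{1+2/d}.$$

So $m_l\to0$ if $m_0$ is small, which is (a). For (b), rescale and use cutoffs independent of time. The initial terms vanish, and $m_0$ is small if the time interval is short. ∎

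**Lemma 3.2.** *There is $\alpha=\alpha(d,\Lambda)\in(0,1)$ such that every local solution in $\mathcal Q(\rho,k)$ with $n\le k$ and $L\rho^2\le k$ satisfies, in $\mathcal Q(\rho/2,k)$,*

$$|y(x,t)-y(x',t')|\le Ck\rho^{-\alpha}\big(|x-x'|+\sqrt{k|t-t'|}\big)^\alpha.$$

*Proof.* By scaling and covering, it suffices to prove $\operatorname{osc}_{\mathcal Q_\rho}y\le C\rho^\alpha$ when all components are at most $1$ in $\mathcal Q_1$ and $L$ is small. There are two cases.

If Lemma 3.1(a) applies to some $j$, then $1/4\le n\le4$ in $\mathcal Q_{1/2}$. All four equations are uniformly parabolic there, so $\operatorname{osc}_{\mathcal Q_\rho}y\le C\rho^{\alpha_0}$ for $\rho\le1$, with $\alpha_0=\alpha_0(d,\Lambda)\in(0,1)$.

Otherwise, for a small $\delta=\delta(d,\Lambda)$ and every $j$, the set $\{y_j<1/2\}$ has measure at least $\nu/2$ in $B_{1-\delta}\times(-1+\delta,-2\delta)$. The function

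$$\tfrac12-(y_j-\tfrac12)^++4L(t+1)$$

is a nonnegative supersolution for the uniformly elliptic matrix $\max\{n,1/2\}A_j$. By the weak Harnack inequality it is at least $2\eta$ in $\mathcal Q_{\sqrt\delta}$, for some $\eta=\eta(d,\Lambda)\in(0,1/4)$. If $4L\le\eta$, all components are thus at most $\theta:=1-\eta$ in $\mathcal Q_{\sqrt\delta}$. This cylinder contains $\mathcal Q(b,\theta)$, where $b:=\sqrt{\delta\theta}$.

In the second case we rescale $\mathcal Q(b,\theta)$ to $\mathcal Q_1$, which decreases $L$, and repeat. We get $y_j\le\theta^l$ in $\mathcal Q(b^l,\theta^l)\supset\mathcal Q_{b^l}$ up to the first index $l$, if any, at which the first case occurs. For that index, $\operatorname{osc}_{\mathcal Q_\rho}y\le C\theta^l(\rho/b^l)^{\alpha_0}$ whenever $\rho\le b^l$. The claim follows with $\alpha:=\min\{\alpha_0,\ln\theta/\ln b\}$. ∎

This proves Theorem 2.1(ii).

### 3.3 Persistence of positivity

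A small compartment may diffuse at a rate much larger than its own density, because the other compartments contribute to $n$. The next lemma shows that this cannot produce a vacuum.

**Lemma 3.3.** *Let $y$ be a local solution in $B_2\times(0,\tau]$ that is continuous up to $t=0$. Assume that $n\le1$ and*

$$|n(x,t)-n(x',t')|\le K\big(|x-x'|+|t-t'|^{1/2}\big)^\alpha.$$

*If $y_j(\cdot,0)\ge k>0$ in $B_2$, then $y_j\ge k\exp(-(C+L)\tau)$ in $B_1\times[0,\tau]$. Here $C$ also depends on $K$.*

*Proof.* For $\varepsilon>0$, the function $z:=e^{Lt}y_j+\varepsilon$ satisfies $\partial_tz\ge\operatorname{div}(nA_j\nabla z)$. Put $U:=\ln(k/z)$, $\beta:=1/\alpha+1/2$ and $p:=2\beta d$. For $\ell\ge0$, the function $v:=(U-\ell)^+$ is a subsolution and vanishes at $t=0$.

Let $\zeta=\zeta(x)$ be a cutoff. Testing the inequality for $z$ by $pv^{p-1}\zeta^{2p}/z$, we get

$$
\frac d{dt}\int v^p\zeta^{2p}+p\int v^{p-1}\zeta^{2p}nA_j\nabla v\cdot\nabla v\le-2p^2\int v^{p-1}\zeta^{2p-1}nA_j\nabla v\cdot\nabla\zeta.
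$$

By the Young inequality,

$$\frac d{dt}\int(v\zeta^2)^p\le p^3\Lambda\int n\,(v\zeta^2)^{p-1}|\nabla\zeta|^2.\tag{3.3}$$

Let $R_l:=1+1/(l+1)$ and $\delta_l:=R_l-R_{l+1}$. We construct increasing numbers $\ell_l$ such that

$$U\le\ell_l\quad\text{in }\{n>2^{-l}\}\cap(B_{R_l}\times[0,\tau]).\tag{3.4}$$

For $l=0$ the set is empty, and we take $\ell_0=0$.

Assume (3.4) and choose $\ell=\ell_l$. Then $n\le2^{-l}$ wherever $v>0$ in $B_{R_l}\times[0,\tau]$. We take $\zeta$ supported in $B_{R_l}$ and equal to $1$ in $B':=B_{R_l-\delta_l/2}$. From (3.3) and the Hölder inequality,

$$\sup_t\|v(t)\|_{L^p(B')}\le C\tau\,2^{-l}\delta_l^{-2}.$$

Now let $(x,t)\in B_{R_{l+1}}\times(0,\tau]$ satisfy $2^{-l-1}<n(x,t)\le2^{-l}$. Put $\rho:=\eta2^{-\beta l}$, where $\eta=\eta(K,\alpha)$ is so small that $K(2\eta)^\alpha\le1/4$ and $\rho\le\delta_l/2$ for all $l$. At nonnegative times in $(x,t)+\mathcal Q(\rho,2^{-l})$ we have $2^{-l-2}\le n\le2^{-l+1}$. After scaling, $v$, extended by zero to negative times, is therefore a subsolution of a uniformly parabolic equation. Hence

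$$v(x,t)\le C\rho^{-d/p}\sup_t\|v(t)\|_{L^p(B')}\le C\tau\,2^{-l/2}\delta_l^{-2}=:\ell_{l+1}-\ell_l.$$

This gives (3.4) for $l+1$.

The increments are summable, so $U\le C\tau$ in $\{n>0\}\cap(B_1\times[0,\tau])$. Letting $\varepsilon\searrow0$, we find that at each point of $B_1\times[0,\tau]$ either $y_j=0$ or $y_j\ge k\exp(-(C+L)\tau)$. Since $y_j$ is continuous and initially positive, the first alternative never occurs. ∎

If $n(x,t_0)>0$ and $t_0>0$, some $y_j(\cdot,t_0)$ has a positive lower bound near $x$. Lemmas 3.2 and 3.3 then give Theorem 2.1(iii). We also need a uniform version.

**Corollary 3.4.** *Let the $\kappa_j$ be Lipschitz, let $G'\subset\overline\Omega$ be relatively open, and let $F\subset G'$ be compact. Let $y$ be a solution on $(t_0,T)$ such that $y(\cdot,t_0)$ is Hölder continuous and $n(\cdot,t_0)\ge k>0$ in $G'$. Then, for some $\beta>0$,*

$$\|y\|_{C^{\beta,\beta/2}(F\times[t_0,T])}\le c,\qquad n\ge1/c\quad\text{and}\quad|\nabla y|\le c\,(t-t_0)^{(\beta-1)/2}\quad\text{in }F\times(t_0,T].$$

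*The constants are independent of $t_0$, and depend on $y(\cdot,t_0)$ only through $k$, its supremum, and its Hölder exponent and norm in $G'$.*

*Proof.* Around each point of $F$, one component is at least $k/8$ at time $t_0$, in a ball of fixed radius. Lemma 3.1(b) gives a lower bound up to $t_0+\tau_0$, and Lemmas 3.2 and 3.3 extend it to $T$. The equations are thus uniformly parabolic near $F$, which gives the Hölder bound there. The coefficients $\kappa_jn$ are then Hölder continuous, and the Schauder estimate in cylinders of radius comparable to $\sqrt{t-t_0}$ bounds the gradient. ∎

**Remark 3.5.** Upper bounds are essential in Lemma 3.3. Let $d=1$, and choose a smooth $g>0$ with $g'>0$, $g(\xi)=\xi^2$ for $\xi\ge2$, and $g(\xi)=|\xi|^{-1/2}$ for $\xi\le-2$. Put

$$\kappa(\xi):=\frac{N+\int_0^\xi\big(\zeta g'(\zeta)-g(\zeta)\big)\,d\zeta}{\big(g(\xi)+g(-\xi)\big)\,g'(\xi)}.$$

For large $N$ this function is positive, with limits $1/6$ at $+\infty$ and $6$ at $-\infty$. For $t<0$, the functions $y_{1,2}:=|t|\,g(\pm x/|t|)$ and $y_3=y_4=0$ solve the system with $f=0$ and $\kappa_{1,2}:=\kappa(\pm x/|t|)$. Here $n>0$ in $\mathbb R\times(-\infty,0)$, and yet $n(0,t)\to0$ as $t\nearrow0$.

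On any bounded interval, this solution can be continued beyond any $t_1<0$ by Theorem 2.1. The intrinsic Harnack inequality of [10] would then give $n(0,-1)\le Cn(0,t_1)$ for $-1<t_1<0$. So that inequality fails for the total population.

### 3.4 Uniqueness and continuous dependence

If $y$ is a solution, then $y+\varepsilon$ is a positive function that solves the system up to an error of order $\varepsilon$. We show that positive solutions amplify errors by at most $c\,\varepsilon^{-1/4}$.

**Regularization.** Fix a smooth $\chi:\overline\Omega\to[0,1]$ such that $\partial_{\boldsymbol n}\chi=0$, $\chi=1$ near $\overline\Omega\setminus G$, and the inequalities (2.4) hold on $\operatorname{supp}\chi\times[0,T]$. Put $F:=\operatorname{supp}(1-\chi)$, and fix a relatively open $G'$ with $F\subset G'\subset\overline{G'}\subset G$.

Let $y^{(1)},y^{(2)}$ be any two solutions as in Theorem 2.2, and let $\varepsilon\in(0,1)$. We mollify $\kappa_j$, $\mathcal B$, $\lambda$ and $u^{(1)}$ at a small scale $\varrho$, preserving (2.1)–(2.3), uniform Lipschitz bounds for $\kappa_j$ and $\lambda$, and (2.4) on $\operatorname{supp}\chi$. We call the result the *smooth system*, and keep the same symbols for its coefficients until the last step.

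Next we reflect $y^{(k)}$ in time at $0$ and $T$, mollify in time, apply the Neumann heat semigroup $e^{\varrho\Delta}$, and add $\varepsilon$ to each component. The resulting functions $z^{(k)}$ are smooth, satisfy $\partial_{\boldsymbol n}z^{(k)}=0$ and $\varepsilon\le z^{(k)}_j\le K_1+1$, and

$$z^{(k)}\to y^{(k)}+\varepsilon\quad\text{in }H^1(0,T;V^*)\cap L^2(0,T;V)\quad\text{as }\varrho\searrow0.\tag{3.5}$$

We apply Corollary 3.4 on a compact neighborhood of $\overline{G'}$ in $G$, together with the local Hölder estimates for the heat equation. This gives $k_0>0$ and $\beta_0\in(0,1)$, independent of $\varepsilon$, $t$ and small $\varrho$, such that

$$\textstyle\sum_jz_j^{(k)}(t)\ge2k_0\ \text{ in }G',\qquad\|z^{(k)}(t)\|_{C^{\beta_0}(G')}\le1/(2k_0).$$

We call $a\in C^{2,1/2}(\overline\Omega)^4$ *admissible* if

$$\partial_{\boldsymbol n}a=0,\qquad\varepsilon/2\le a_j\le K_1+2,\qquad\textstyle\sum_ja_j\ge k_0\ \text{ in }G',\qquad\|a\|_{C^{\beta_0}(G')}\le1/k_0.$$

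The admissible data form a convex set.

Let $y$ solve the smooth system with admissible value $a$ at time $t_0$. By (3.1) and the weak maximum principle, $y_j\ge e^{-LT}\varepsilon/2$. The Hölder and Schauder estimates then give $y\in C^{5/2,5/4}(\overline\Omega\times[t_0,T])$, with a bound depending on $\varepsilon$, $\varrho$ and the norm of $a$. As $\nabla y$ is bounded, the standard energy estimate shows that $y$ is unique. We write $y(t)=S_{t_0,t}\,a$.

In the rest of this subsection, $c$ is independent of $\varepsilon$, $\varrho$, $t_0$ and $a$, and $C$ and $O(\cdot)$ involve only numerical constants. Theorem 2.1(i) and Corollary 3.4 give

$$n\le c\ \text{ in }\Omega,\qquad n\ge1/c\ \text{ in }F,\qquad\int_{t_0}^Tm(t)^2\,dt\le c,\tag{3.6}$$

where $m(t):=1+\|\nabla y(t)\|_{L^\infty(F)}$.

**A weighted inequality.** For such a solution $y$, we set $\kappa:=\kappa_1$ and

$$\omega:=n^{1/2}-\eta\,|y|^2n^{-3/2},$$

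where the numerical constant $\eta\in(0,1/4]$ is chosen below. Then $\frac34\sqrt n\le\omega\le\sqrt n$. We define

$$
E(\varphi):=\frac12\int_\Omega\omega|\nabla\varphi|^2,\qquad
D(\varphi):=\int_\Omega\kappa n^{3/2}\Big(|\Delta\varphi|^2+|\nabla^2\varphi|^2+\frac{|\nabla y|^2|\nabla\varphi|^2}{n^2}\Big).
$$

**Lemma 3.6.** *There are numerical constants $\eta,\gamma_0>0$ such that the following holds for small $\delta_0$. Let $\varphi\in H^1(t_0,t_1;H)\cap L^2(t_0,t_1;H^2(\Omega))$ vanish outside $\operatorname{supp}\chi$ and satisfy $\partial_{\boldsymbol n}\varphi=0$ and*

$$-\partial_t\varphi=\kappa\,(n\Delta\varphi+\iota\,\nabla n\cdot\nabla\varphi)+R+R',$$

*where $\iota\in\{0,1\}$, $R\in L^2(t_0,t_1;H)$ and $R'\in L^2(t_0,t_1;V)$. Then*

$$\frac d{dt}E(\varphi)\ge\gamma_0D(\varphi)-C\int_\Omega\frac{R^2}{\kappa\sqrt n}-c\int_\Omega\sqrt n\,\big(|\nabla\varphi|^2+|\nabla R'|^2\big).$$

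*Proof.* Let $\omega_j,\omega_{jk}$ be the derivatives of $\omega$ with respect to $y$. We have $\omega_j=n^{-1/2}(\frac12+O(\eta))$ and $|\omega_{jk}|\le Cn^{-3/2}$. For $\xi\in\mathbb R^4$ and $\bar\xi:=\sum_j\xi_j$, the inequality $|y|\le n$ gives

$$
\begin{aligned}
-n^{3/2}\sum_{j,k}\omega_{jk}\xi_j\xi_k&=\tfrac14\bar\xi^2+\eta\Big(2|\xi|^2-6\,\frac{y\cdot\xi}n\,\bar\xi+\frac{15}4\frac{|y|^2}{n^2}\bar\xi^2\Big)\\
&\ge(\tfrac14-6\eta)\bar\xi^2+\eta|\xi|^2.
\end{aligned}\tag{3.7}
$$

Using the equations for $y$ and integrating by parts, we obtain

$$
\begin{aligned}
\frac d{dt}E(\varphi)={}&\int_\Omega\operatorname{div}(\omega\nabla\varphi)(-\partial_t\varphi)-\int_\Omega n\sum_j\kappa_j\omega_j\nabla y_j\cdot\nabla^2\varphi\nabla\varphi\\
&-\frac12\int_\Omega n|\nabla\varphi|^2\sum_{j,k}\kappa_j\omega_{jk}\nabla y_j\cdot\nabla y_k+\frac12\int_\Omega|\nabla\varphi|^2\sum_j\omega_jf_j.
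\end{aligned}\tag{3.8}
$$

The last integral is at least $-cE(\varphi)$ by (3.1). Within this proof we abbreviate

$$a:=\Delta\varphi,\qquad h:=|\nabla^2\varphi|,\qquad b:=\frac{\nabla n\cdot\nabla\varphi}n,\qquad b':=\frac{\nabla n\cdot\nabla^2\varphi\nabla\varphi}n,$$

$$g_0:=\frac{|\nabla n||\nabla\varphi|}n,\qquad g:=\frac{|\nabla y||\nabla\varphi|}n,\qquad X:=(a^2+h^2+g_0^2)^{1/2}.$$

Then $|b|\le g_0\le2g$ and

$$\operatorname{div}(\omega\nabla\varphi)=\sqrt n\,\big(a+\tfrac12b+O(\eta)(|a|+g)\big).\tag{3.9}$$

We leave $R$ and $R'$ aside for the moment. By (2.4), (3.7) and (3.9), the first three integrands of (3.8) add up to at least

$$\kappa n^{3/2}\Big(P+\tfrac\eta2g^2-C\eta(X^2+Xg)-C\delta_0(X^2+g^2)\Big),\tag{3.10}$$

where $P:=(a+\tfrac12b)(a+\iota b)-\tfrac12b'+\tfrac18g_0^2$.

With $\mathcal N:=a^2-h^2+\frac32(ab-b')$, we have the identity

$$P-\tfrac13\mathcal N=\tfrac23a^2+\tfrac13h^2+\tfrac18g_0^2+\iota\,(ab+\tfrac12b^2).$$

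Since $ab+\frac12b^2\ge-\frac12a^2$, the right-hand side is at least $X^2/8$ for both values of $\iota$. Moreover, $C\eta Xg\le\frac\eta4g^2+C^2\eta X^2$. We fix $\eta$ with $(C+C^2)\eta\le1/16$ and require $C\delta_0\le\eta/8$. With $\gamma_0:=\eta/24$, the integral of (3.10) is then at least

$$3\gamma_0D(\varphi)+\frac13\int_\Omega\kappa n^{3/2}\mathcal N.$$

The last integral is of lower order. Indeed, the field $Y:=\Delta\varphi\nabla\varphi-\nabla^2\varphi\nabla\varphi$ satisfies $\operatorname{div}(n^{3/2}Y)=n^{3/2}\mathcal N$. Differentiating $\partial_{\boldsymbol n}\varphi=0$ along $\Gamma$ gives $|Y\cdot\boldsymbol n|\le c|\nabla\varphi|^2$. The divergence theorem and the trace inequality in $W^{1,1}(\Omega)$ yield

$$
\begin{aligned}
\Big|\int_\Omega\kappa n^{3/2}\mathcal N\Big|&\le c\int_\Omega n^{3/2}|Y|+c\int_\Gamma n^{3/2}|\nabla\varphi|^2\\
&\le c\int_\Omega n^{3/2}|\nabla\varphi|\,(X+|\nabla\varphi|)\le\gamma_0D(\varphi)+cE(\varphi).
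\end{aligned}
$$

This holds first for smooth $\varphi$, and then by density.

Finally, by (3.9), the contribution of $R$ is at least $-\gamma_0D(\varphi)-C\int_\Omega R^2/(\kappa\sqrt n)$. That of $R'$ equals $-\int_\Omega\omega\nabla\varphi\cdot\nabla R'$. ∎

**The adjoint estimate.** Let $t_0<t_1\le T$ and $\psi\in V^4$. The adjoint of the system linearized at $y$ is

$$-\partial_tp_j=\operatorname{div}(\kappa_jn\nabla p_j)-\sum_k\kappa_k\nabla y_k\cdot\nabla p_k+\sum_k\frac{\partial f_k}{\partial y_j}\,p_k,\tag{3.11}$$

with $\partial_{\boldsymbol n}p=0$ and $p(t_1)=\psi$. It is uniformly parabolic with Lipschitz diagonal leading coefficients. Hence it has a unique solution in $H^1(t_0,t_1;H)\cap L^2(t_0,t_1;H^2(\Omega))$.

**Proposition 3.7.** *If $\delta_0$ is small enough, then $\mathcal F:=\|p\|^2+\int_\Omega\sqrt n\,|\nabla p|^2$ satisfies $\mathcal F(t_0)\le c\|\psi\|_V^2$.*

*Proof.* Put $\varphi_1:=\chi p_1$, $\varphi_j:=\chi(p_j-p_1)$ for $j\ge2$, and $q:=(1-\chi)p$. The first sum in (3.11) is independent of $j$, so it cancels in the differences. We obtain

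$$
\begin{aligned}
-\partial_t\varphi_1&=\kappa n\Delta\varphi_1+\sum_k(\kappa-\kappa_k)\nabla y_k\cdot\nabla\varphi_1-\sum_{k\ge2}\kappa_k\nabla y_k\cdot\nabla\varphi_k+\cdots,\\
-\partial_t\varphi_j&=\kappa\operatorname{div}(n\nabla\varphi_j)+(\kappa_j-\kappa)\operatorname{div}\big(n\nabla(\varphi_1+\varphi_j)\big)+\cdots\qquad(j\ge2).
\end{aligned}
$$

The omitted terms are of two kinds.

- Those coming from $\chi\,\mathcal B(t)^{\top}p$ are taken as $R'$. They satisfy $\int_\Omega\sqrt n\,|\nabla R'|^2\le c\mathcal F$.
- The others contain $\nabla\kappa_j$, a derivative of $I$, or a derivative of $\chi$. They are bounded by $c\,m\,n\,(|p|+|\nabla p|)$, by (3.6), since $|\partial I/\partial y|\le cn$ and $\nabla\chi$ is supported in $F$. We include them in $R$.

Write $D_j:=D(\varphi_j)$. Lemma 3.6, with $\iota=0$ for $\varphi_1$ and $\iota=1$ otherwise, gives a numerical constant $C_1$ such that

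$$
\begin{aligned}
\tfrac d{dt}E(\varphi_1)&\ge\gamma_0D_1-C_1(\delta_0^2D_1+D_2+D_3+D_4)-cm^2\mathcal F,\\
\tfrac d{dt}E(\varphi_j)&\ge\gamma_0D_j-C_1\delta_0^2(D_1+D_j)-cm^2\mathcal F\qquad(j\ge2).
\end{aligned}
$$

We set $N:=1+C_1/\gamma_0$ and impose the last restriction on $\delta_0$, namely $8NC_1\delta_0^2\le\gamma_0$. Then $\mathcal E_0:=E(\varphi_1)+N\sum_{j\ge2}E(\varphi_j)$ satisfies

$$\mathcal E_0'\ge\frac{\gamma_0}2\sum_jD_j-cm^2\mathcal F.$$

The function $q$ is supported in $F$, where $n\ge1/c$ and $|\partial_tq_j+\kappa_jn\Delta q_j|\le cm(|p|+|\nabla p|)$. Testing by $\Delta q_j$ gives $\frac d{dt}\|\nabla q\|^2\ge-cm^2\mathcal F$.

Lastly, we test (3.11) by $p_j$. Since $|\nabla y||\nabla p|\le C|\nabla y|\sum_j|\nabla\varphi_j|+m|\nabla q|$, we get

$$\frac d{dt}\|p\|^2\ge-c\int_\Omega|p||\nabla y||\nabla p|-c\|p\|^2\ge-\frac{\gamma_0}2\sum_jD_j-cm^2\mathcal F.$$

The sum $\mathcal E:=\mathcal E_0+\|\nabla q\|^2+\|p\|^2$ is equivalent to $\mathcal F$ and satisfies $\mathcal E'\ge-cm^2\mathcal E$. We conclude by (3.6) and the Gronwall lemma. ∎

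**Stability of positive solutions.** On $(V^*)^4$ we use the equivalent norm

$$|v|_\varepsilon:=\sup\big\{\langle v,\phi\rangle:\ \|\phi\|^2+\sqrt\varepsilon\,\|\nabla\phi\|^2\le1\big\},$$

which satisfies $|v|_\varepsilon\le\|v\|$. We claim that admissible $a,b$ satisfy

$$\|S_{t_0,t_1}a-S_{t_0,t_1}b\|_{V^*}\le c\,|a-b|_\varepsilon.\tag{3.12}$$

Let $y^\theta$ be the solution starting from $\theta a+(1-\theta)b$, for $\theta\in[0,1]$. The difference quotients with respect to $\theta$ solve uniformly parabolic linear systems with bounded coefficients. They are therefore bounded in the energy space, and they converge weakly to the solution $w$ of

$$\partial_tw_j=\operatorname{div}\Big(\kappa_jn^\theta\nabla w_j+\kappa_j\nabla y^\theta_j\sum_kw_k\Big)+\sum_k\frac{\partial f_j}{\partial y_k}w_k,\qquad w(t_0)=a-b,$$

with no-flux conditions.

If $p$ solves (3.11) along $y^\theta$, then $\int_\Omega w\cdot p$ is constant in time. Since $n^\theta(t_0)\ge\varepsilon$, Proposition 3.7 gives

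$$\frac d{d\theta}\int_\Omega y^\theta(t_1)\cdot\psi=\int_\Omega(a-b)\cdot p(t_0)\le c\,|a-b|_\varepsilon\|\psi\|_V.$$

Integration in $\theta$ proves (3.12).

**Conclusion.** Let $z$ be one of the $z^{(k)}$, and let $\mathcal R$ be its residual in the smooth system:

$$\mathcal R_j:=\partial_tz_j-\operatorname{div}\Big(\kappa_j\big(\textstyle\sum_lz_l\big)\nabla z_j\Big)-f_j(z).$$

For fixed $\varepsilon$ and $\varrho$, the Schauder bounds give, uniformly in $t$,

$$z(t+h)-S_{t,t+h}z(t)=h\mathcal R(t)+O(h^{5/4})\quad\text{in }C^0(\overline\Omega),$$

where the remainder may depend on $\varepsilon$ and $\varrho$. The left-hand side also tends to zero in $C^1(\overline\Omega)$. Hence $S_{t,t+h}z(t)$ is admissible for small $h$.

For a uniform partition $0=t_0<\dots<t_J=t$ we have

$$z(t)-S_{0,t}z(0)=\sum_{l=1}^J\big(S_{t_l,t}\,z(t_l)-S_{t_l,t}\,S_{t_{l-1},t_l}z(t_{l-1})\big).$$

We apply (3.12) to each term and let $J\to\infty$. Using (3.12) also for the two initial values, we arrive at

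$$\|z^{(1)}(t)-z^{(2)}(t)\|_{V^*}\le c\,\|z^{(1)}(0)-z^{(2)}(0)\|+c\sum_{k=1}^2\int_0^T|\mathcal R^{(k)}|_\varepsilon\,dt.$$

Now let $\varrho\searrow0$. By (3.5) and the equations for $y^{(k)}$, the residual $\mathcal R^{(k)}_j$ converges in $L^2(0,T;V^*)$ to the functional

$$v\mapsto4\varepsilon\int_\Omega\kappa_j\nabla y_j^{(k)}\cdot\nabla v+\int_\Omega\big(f_j^{(k)}(y^{(k)})-f_j^{(1)}(y^{(k)}+\varepsilon)\big)v.$$

Here the coefficients are the original ones, and $f^{(k)}$ is the reaction term with rates $u^{(k)}$. The norm $|\cdot|_\varepsilon$ of the limit is at most

$$c\,\varepsilon^{3/4}\|\nabla y^{(k)}\|+c\,\varepsilon+c\,\|u^{(k)}-u^{(1)}\|.$$

By Theorem 2.1(i), we obtain (2.6) with an additional term $c\,\varepsilon^{3/4}$. Letting $\varepsilon\searrow0$ proves (2.6). Since the two solutions were arbitrary, uniqueness follows, and Theorem 2.2 is proved.

## 4 The free boundary

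No restriction on the ratios of the mobilities is used in this section. For a local solution, $\bar n_\rho(t)$ denotes the mean of $n(\cdot,t)$ over $B_\rho$.

### 4.1 An estimate of the flux

**Lemma 4.1.** *Let $y$ be a local solution in $B_{2\rho}\times(0,\tau]$ with $L\tau\le1$ and $\bar n_{2\rho}\le k$ on $[0,\tau]$. Put $\vartheta:=k\tau/\rho^2$. Then*

$$\rho^{-d}\int_0^\tau\!\!\int_{B_\rho}n|\nabla y|\le Ck\rho\,\big(\vartheta^{1/(d+2)}+\vartheta\big).$$

*Proof.* By (3.2) and by splitting the time interval, we may assume $\rho=k=1$ and $\tau\le1$. Let

$$w(x,t):=\min\{2-|x|,\,t^{1/(d+2)}\},\qquad P:=\sup w^dn.$$

We claim that $P\le C$. If $P>0$, choose $(x,t)$ with $w^dn\ge P/2$, and write $w:=w(x,t)$ and $k':=2^{d+1}n(x,t)$. Then $n\le k'$ in $B_{w/2}(x)\times[t/2,t]$.

Lemma 3.2 applies in $(x,t)+\mathcal Q(\rho',k')$ with $\rho':=\min\{w/2,\sqrt{k't/2}\}$. It shows that $n(\cdot,t)\ge n(x,t)/2$ in $B_{\rho'/C}(x)$, so the mass bound gives $k'(\rho')^d\le C$. For either value of $\rho'$ this implies $k'w^d\le C$, and the claim follows.

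Thus $n\le N:=Ct^{-d/(d+2)}$ in $B_{3/2}\times[t/2,t]$ for every $t\le\tau$. We test by $y_j\zeta^2$, with a cutoff $\zeta(x)$ between $B_1$ and $B_{3/2}$. Using the mass bound again,

$$\int_{t/2}^t\!\int_{B_1}n|\nabla y|^2\le C(N+tN^2+LtN)\le CN.$$

The Schwarz inequality gives $\int_{t/2}^t\int_{B_1}n|\nabla y|\le C\sqrt{tN}=Ct^{1/(d+2)}$. We sum over $t=2^{-l}\tau$. ∎

### 4.2 Lower bound for the arrival time

**Proposition 4.2.** *Let $y$ be a local solution in $B_R\times(0,\tau]$ with $L\tau\le1$, and put*

$$m:=\sup_{\rho\le R}\rho^{-2}\bar n_\rho(0)+R^{-2}\sup n.$$

*There is $\eta=\eta(d,\Lambda)>0$ such that $m\tau\le\eta$ implies $n(0,\tau)=0$.*

*Proof.* We may assume $m>0$. For $\varepsilon\in(0,R)$, let $K(t)$ be the maximum of $\rho^{-2}\bar n_\rho(t')$ over $\varepsilon\le\rho\le R$ and $0\le t'\le t$. This function is continuous, and $K(0)\le m$.

For $\varepsilon\le\rho\le R/4$, we test the sum of the equations by a cutoff between $B_\rho$ and $B_{2\rho}$. The Gronwall lemma gives

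$$\bar n_\rho(t)\le Cm\rho^2+C\rho^{-d-1}\int_0^t\!\!\int_{B_{2\rho}}n|\nabla y|.$$

We apply Lemma 4.1 with radius $2\rho$ and $k=16K(t)\rho^2$. Larger radii are controlled by $\sup n$. Hence, for some $C_2=C_2(d,\Lambda)\ge1$,

$$K\le C_2m+C_2K\big((Kt)^{1/(d+2)}+Kt\big).$$

If $m\tau$ is small, this prevents $K$ from reaching $2C_2m$. Letting $\varepsilon\searrow0$, we get $\bar n_\rho(\tau)\le2C_2m\rho^2$ for all $\rho\le R$. By continuity, $n(0,\tau)=0$. ∎

### 4.3 Upper bound for the arrival time

**Proposition 4.3.** *There is $\delta=\delta(d,\Lambda)>0$ with the following property. Let $y$ be a local solution in $B_R\times(0,\tau]$ with $L\tau\le1$, and assume that*

$$|A_j-\nu_j\mathrm{Id}|\le\delta$$

*for some constants $\nu_1,\dots,\nu_4\in[\Lambda^{-1},\Lambda]$. If $|x|^{-\alpha}n(x,t)$ is bounded, with $\alpha$ as in Lemma 3.2, then*

$$\rho^{-2}\bar n_\rho(0)\le C\big(\tau^{-1}+R^{-2}\sup n\big)\qquad\text{for all }\rho\le R.$$

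*Proof.* For $\varepsilon>0$, put $h(\rho):=\rho^2+\varepsilon\rho^\alpha$ and

$$S:=\sup\big\{(\tau-t)\,\bar n_\rho(t)/h(\rho):\ 0<\rho\le R,\ 0\le t<\tau\big\},$$

which is finite by assumption. We show that

$$S\le\max\{4\Theta,\ 128\,\tau R^{-2}\sup n\}\tag{4.1}$$

for a suitable $\Theta=\Theta(d,\Lambda)\ge1$. The statement then follows by letting $\varepsilon\searrow0$.

**Choice of a scale.** Suppose that (4.1) fails. Choose $\rho_0,t_0$ such that $k:=\bar n_{\rho_0}(t_0)$ satisfies $(\tau-t_0)k\ge Sh(\rho_0)/2$. Then $\rho_0<R/8$. For $t_0\le t\le(t_0+\tau)/2$ and $\rho\le8\rho_0$,

$$\bar n_\rho(t)\le4k\,h(\rho)/h(\rho_0)\le Ck\,(\rho/\rho_0)^\alpha.$$

This time interval has length at least $S\rho_0^2/(4k)\ge\Theta\rho_0^2/k$. After a translation in time and the scaling (3.2), we thus have a local solution in $B_8\times(0,\Theta]$ with

$$L\Theta\le1,\qquad\bar n_1(0)=1,\qquad\bar n_\rho(t)\le C\rho^\alpha\quad\text{for }\rho\le8.$$

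Lemma 4.1 gives $\rho^{-d}\int_0^\Theta\int_{B_\rho}n|\nabla y|\le C\Theta\rho^{2\alpha-1}$ for $\rho\le2$. Summing over dyadic radii,

$$\int_0^\Theta\!\!\int_{B_2}|x|^{1-d}\,n|\nabla y|\le C\Theta.\tag{4.2}$$

**An elliptic inequality.** The function $q:=\sum_jy_j/\nu_j$ satisfies $n/\Lambda\le q\le\Lambda n$ and

$$\partial_tq\ge\tfrac12\Delta n^2+\operatorname{div}J-Lq,\qquad J:=n\sum_j(\nu_j^{-1}A_j-\mathrm{Id})\nabla y_j.$$

Note that $|J|\le C\delta n|\nabla y|$. With $\Psi(t):=(1-t/\Theta)^2$, we define

$$W:=\frac12\int_0^\Theta\Psi n^2\,dt,\qquad\bar J:=\int_0^\Theta\Psi J\,dt.$$

Then $W\in H^1(B_2)$, $W\ge0$, and $W(x)\to0$ as $x\to0$. The Schwarz and Young inequalities give

$$\int_0^\Theta(|\Psi'|+L\Psi)\,q\,dt\le\frac{3\Lambda}\Theta\int_0^\Theta\sqrt\Psi\,n\,dt\le3\Lambda\sqrt{2W/\Theta}\le W+\frac C\Theta.$$

Multiplying the inequality for $q$ by $\Psi$ and integrating in time, we therefore obtain

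$$-\Delta W+W\ge q(\cdot,0)-C/\Theta+\operatorname{div}\bar J\qquad\text{in }B_2.\tag{4.3}$$

**Conclusion.** For small $\eta>0$, let $g_\eta\in H^1_0(B_2)$ solve $-\Delta g_\eta+g_\eta=|B_\eta|^{-1}\mathbf 1_{B_\eta}$. This function is radial and nonnegative, with $\int g_\eta\le1$ and $|\nabla g_\eta|\le C|x|^{1-d}$. As $\eta\searrow0$ it converges to the Green function with pole $0$, which is at least $1/C$ in $B_1$.

We test (4.3) by $g_\eta$. Since $W\ge0$ and the outer normal derivative of $g_\eta$ is nonpositive, the left-hand side is at most the mean of $W$ over $B_\eta$. This mean tends to zero. Using $\bar n_1(0)=1$ and (4.2), we find

$$0\ge\frac1C-\frac C\Theta-C\delta\,\Theta.$$

Choosing first $\Theta$ large and then $\delta$ small gives a contradiction. ∎

### 4.4 Proof of Theorem 2.4

**Proof of (2.7).** By (3.1), $\int_\Omega n(t)\ge e^{-LT}\int_\Omega n_0$, so $\mu\ge1/c$ everywhere. Around any $x\in\overline\Omega$ we have a local solution in a ball of fixed radius. If it is started at $t_0$, the quantity $m$ of Proposition 4.2 satisfies $m+L\le c\,\mu(x,t_0)$. This gives (2.7), without using the continuity of the mobilities.

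**Proof of (2.8).** By the uniform continuity of the $\kappa_j$ and the smoothness of $\Gamma$, we can fix $R,\tau_0>0$, with $L\tau_0\le1$, such that the assumption of Proposition 4.3 on the matrices holds around every point of $\overline\Omega$, on every time interval of length at most $\tau_0$. For points within distance $R$ of $\Gamma$, we flatten at the nearest boundary point.

Suppose that $n(x,t)=0$. By Theorem 2.1(iii), $n(x,\cdot)=0$ on $(0,t]$. Let $t'\in(t_0,t)$. By Lemma 3.2, $|x'-x|^{-\alpha}n(x',\cdot)$ is bounded on $[t',t]$, uniformly in $x'$. So Proposition 4.3 applies from time $t'$, with $\tau=\min\{\tau_0,t-t'\}$. As larger radii are controlled by $K_1$, we get

$$\mu(x,t')\le c\,(1+\tau^{-1})\le c/(t-t').$$

The mass of each ball is continuous in time, so we can let $t'\searrow t_0$. This gives $(t-t_0)\mu(x,t_0)\le c$, which proves (2.8).

**Hölder continuity of the arrival time.** Let $x_0\in\overline\Omega$, and let $B_{2\rho}(x_0)$ be disjoint from $\operatorname{supp}n_0$. All balls below are intersected with $\overline\Omega$. Put $t_0:=\inf_{B_{2\rho}(x_0)}\mathcal T$. If $t_0=T$, then $\mathcal T$ is constant in this ball, so we assume $t_0<T$.

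We have $n(\cdot,t_0)=0$ in $B_{2\rho}(x_0)$. For $x,x'\in B_\rho(x_0)$, only radii larger than $\rho$ contribute to $\mu$, whence

$$\mu(x',t_0)\le3^{d+2}\mu(x,t_0).$$

On the other hand, (2.7) and (2.8) give

$$\min\Big\{\frac{K_3}{\mu(x,t_0)},\,T-t_0\Big\}\le\mathcal T(x)-t_0\le\min\Big\{\frac{K_4}{\mu(x,t_0)},\,T-t_0\Big\},$$

and the same holds at $x'$. With $K:=\max\{2,\,3^{d+2}K_4/K_3\}$, it follows that $\mathcal T(x)-t_0\le K(\mathcal T(x')-t_0)$. Therefore

$$\operatorname*{osc}_{B_\rho(x_0)}\mathcal T\le\Big(1-\frac1K\Big)\operatorname*{osc}_{B_{2\rho}(x_0)}\mathcal T.$$

Iterating this inequality yields the local Hölder continuity of $\mathcal T$ and completes the proof of Theorem 2.4. ∎
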